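# Gap-Adaptive Group Robust Preference Optimization: Dimension-Free Rates and Instance-Wise Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Group robust preference optimization (GRPO) aligns a language model by minimizing the largest preference loss among $K$ groups of labelers. Ramesh et al. prove an $O(T^{-1/2})$ convergence rate for it, with a constant at least of order $K\sqrt{\log K}$. The best general-purpose methods lower this to $\sqrt{K\log K}$. These bounds charge for every group, although only a few may constrain the optimal policy. Under the same assumptions, we replace $K$ by an effective number of groups, which the algorithm does not need to know. For example, suppose that at one optimal policy all but $k_0$ groups have loss at least $\lambda$ below the optimal value. Then, after $O(K\log^2K/\lambda^2)$ steps, the error is $O(\sqrt{k_0\log K/T})$ in any dimension. Earlier results of this type require a gap at every policy, which fails whenever the class contains the reference policy. We also prove lower bounds on individual noisy preference instances. For returning a policy with a certified worst-group loss, they match our upper bound at high confidence.

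## 1 Introduction

Preference data for aligning large language models comes from groups of people who may disagree. Minimizing the average loss can serve some of these groups poorly. Ramesh et al. [1] therefore propose GRPO, which minimizes the worst group's loss under a reward-free objective such as DPO [2] or IPO [3]. Their main guarantee is a $T^{-1/2}$ rate for convex, Lipschitz and bounded losses.

When groups are fine-grained, $K$ is large and its effect on this rate matters. A group whose loss is well below the worst one should need only a rough estimate. The difficulty is that the ranking of the groups depends on the policy being learned. At the reference policy, for instance, all groups have the same loss. We address this by optimizing the policy together with the accuracy to which each group is measured.

**Related work.** GRPO is an instance of group distributionally robust optimization (DRO) [4], and the analysis in [1] uses stochastic mirror descent [5]. Let losses lie in $[0,1]$, and let $R$ be the Lipschitz constant times the radius of the parameter set. With adaptive sampling, $O((R^2+K\log K)/\epsilon^2)$ samples suffice for error $\epsilon$ [6, 7]; see also [8, 9]. In the worst case, $\Omega((R^2+K)/\epsilon^2)$ samples are necessary [6].

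The closest work is by Nguyen, Mehta and Guzmán [10], who go below this worst-case bound under a sparsity assumption. At *every* parameter, some set of at most $k_0$ groups must have losses exceeding all the others by $\lambda$. Their fully adaptive bound contains a term $Kd/\lambda^2$, where $d$ is the dimension. Their dimension-free bounds either need $\lambda$ and contain a term of order $K/(\lambda^3\epsilon)$, or apply only at sufficiently high precision. Because all groups tie at the reference policy, their assumption with $\lambda>0$ forces $k_0=K$ for any policy class containing it.

| Result | Extra assumption | Samples for error $\epsilon$, at constant confidence |
|---|---|---|
| [1], group sizes $N_g$ summing to $N$ | none | $O\big(\frac{N}{\min_g N_g}\cdot\frac{R^2+K\log K}{\epsilon^2}\big)$ |
| [6, 7] | none | $O\big(\frac{R^2+K\log K}{\epsilon^2}\big)$ |
| [10] | gap at every parameter | $\tilde O\big(\frac{R^2+k_0}{\epsilon^2}+\frac{Kd}{\lambda^2}\big)$ |
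| This paper | none | $O\big(\frac{R^2+\bar K_\epsilon\log K}{\epsilon^2}\big)$, with $1\le\bar K_\epsilon\le\frac43K$ |
| This paper | gap at one minimizer | $O\big(\frac{R^2+k_0\log K}{\epsilon^2}+\frac{K\log^2K}{\lambda^2}\big)$ |

Appendix A discusses further work and the origins of our tools.

**Main Contributions.** (i) We define an effective number of groups and bound it for instances with gaps and for randomly perturbed instances (Proposition 1). (ii) Under the assumptions of [1], we give a first-order method whose rate depends on this number, in expectation and with high probability (Proposition 2). (iii) We give a variant that stops by itself and certifies its worst-group loss (Proposition 3). (iv) We prove instance-wise lower bounds for DPO and IPO, and show that no fixed sampling distribution achieves our rate (Propositions 4 and 5).

## 2 Background

A comparison $z=(x,y_w,y_l)$ consists of a prompt, a preferred response and a rejected response. Given a policy $\pi_\theta$ and a reference policy $\pi_{\rm ref}$, let
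$$h_\theta(z)=\log\frac{\pi_\theta(y_w|x)}{\pi_{\rm ref}(y_w|x)}-\log\frac{\pi_\theta(y_l|x)}{\pi_{\rm ref}(y_l|x)}.$$
Reward-free methods use a loss $l(\theta;z)=f(h_\theta(z))$ with $f$ convex. DPO takes $f(h)=\log(1+e^{-\beta h})$, and IPO takes $f(h)=(h-\frac1{2\beta})^2$. For log-linear policies $\pi_\theta(y|x)\propto e^{\langle\theta,\phi(x,y)\rangle}$, the margin $h_\theta$ is affine in $\theta$, so the loss is convex.

**GRPO objective.** There are $K\ge2$ groups, with empirical or population distributions $\mathcal D_1,\dots,\mathcal D_K$. Write
$$L_g(\theta)=\mathbb E_{z\sim\mathcal D_g}l(\theta;z),\qquad \mathcal L(\theta)=\max_gL_g(\theta),\qquad L^*=\min_{\theta\in\Theta}\mathcal L(\theta),$$
and let $L(\theta)$ be the vector of group losses. The *error* of $\theta$ is $\mathcal L(\theta)-L^*$.

**Assumptions.** We keep those of [1, Section 4]. The set $\Theta\subset\mathbb R^d$ is closed and convex, with $\|\theta\|_2\le B_\Theta$ on $\Theta$. Each $l(\cdot;z)$ is convex, is $B_\nabla$-Lipschitz, and takes values in $[0,B_l]$. Dividing the loss by $B_l$, we assume $B_l=1$ and write $R=B_\Theta B_\nabla>0$. Our upper bounds use nothing else about the loss.

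In one *oracle call*, the learner chooses $g$ and $\theta$, and a fresh $z\sim\mathcal D_g$ is drawn. The learner receives $l(\theta;z)$ and a subgradient $\nabla l(\theta;z)$ of norm at most $B_\nabla$. Each iteration in [1] makes one such call. Throughout, $C$ denotes a universal constant and $\mathrm P_\Theta$ is Euclidean projection.

## 3 The Effective Number of Groups

Suppose we are given $\theta$ and want to check that every group has loss at most $L^*+\epsilon$. Group $g$ must be estimated to within its *slack* $L^*+\epsilon-L_g(\theta)$. This costs about the inverse square of the slack. For the policy that is cheapest to check, the total is
$$H(\epsilon)=\min_{\theta\in\Theta:\ \mathcal L(\theta)<L^*+\epsilon}\ \sum_{g=1}^K\frac1{(L^*+\epsilon-L_g(\theta))^2}.\tag{1}$$
We define the *effective number of groups*, and its discounted sum over coarser accuracies, by
$$K_\epsilon=\epsilon^2H(\epsilon),\qquad \bar K_\epsilon=\sum_{j\ge0}4^{-j}K_{2^j\epsilon}.$$

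### 3.1 Further Discussion and Insights

Since (1) is a minimum, one favorable policy is enough to make $K_\epsilon$ small.

**Proposition 1.**

**(a)** We have $1\le K_\epsilon\le K$. The function $K_\epsilon$ is nondecreasing in $\epsilon$, $H$ is nonincreasing, and both are continuous. Moreover,
$$K_\epsilon\le\bar K_\epsilon\le\min\big\{\tfrac43K,\ 3K_\epsilon\log(eK/K_\epsilon)\big\}.$$

**(b)** Let $\lambda>0$. Suppose that at some minimizer $\theta^*$, at most $k_0$ groups have $L_g(\theta^*)>L^*-\lambda$. Then
$$K_\epsilon\le k_0+K(\epsilon/\lambda)^2,\qquad \bar K_\epsilon\le3k_0+3K(\epsilon/\lambda)^2\log(eK).$$
For $\epsilon\le\lambda$, the last bound also holds with $\log(e\lambda/\epsilon)$ in place of $\log(eK)$.

**(c)** Suppose $L_g=F_g+\zeta_g$, where the $F_g$ are fixed convex Lipschitz functions and the offsets $\zeta_g$ are independent, with densities at most $\omega$. Then
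$$\mathbb E\bar K_\epsilon\le\tfrac43(d+1)+2\omega K\epsilon.$$

The proof is in Appendix B. Part (b) covers every instance that is sparse in the sense of [10]. Part (c) assumes no gap. It shows that after a random perturbation, $K$ enters $\bar K_\epsilon/\epsilon^2$ only through a term of order $\omega K/\epsilon$.

## 4 Algorithm

The method runs in epochs. Each epoch receives a vector $s$ of estimated slacks and returns a policy and new slacks. Write $S(s)=\sum_gs_g^{-2}$.

**Algorithm 1: One epoch**

*Input:* a cap $W\le1$, slacks $s\in(0,W]^K$, a price $\mu\ge0$, and a length $n$.

*Initialize:* $\theta_1=\mathrm P_\Theta(0)$, and for all $g$, $u_{1,g}=1$ and $q_g=s_g^{-2}/S(s)$.

For $t=1,\dots,n$:

1. Let $\alpha_t$ be the probability vector with $\alpha_{t,g}\propto u_{t,g}/s_g$.
2. Set $w_{t,g}=\min\{W,(2\mu/\alpha_{t,g})^{1/3}\}$ and $c_t=s/4+w_t$.
3. Draw $i_t\sim\alpha_t$ and $z_t\sim\mathcal D_{i_t}$. Set $\nu_t=l(\theta_t;z_t)+\langle\alpha_t,c_t\rangle$.
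4. Independently draw $j_t\sim q$ and $z'_t\sim\mathcal D_{j_t}$. Set $r_t=l(\theta_t;z_t')+c_{t,j_t}-\nu_t$.
5. Set $u_{t+1,g}=u_{t,g}\big(1+\mathbf 1[j_t=g]\,s_gr_t/100\big)$ for all $g$.
6. Set $\theta_{t+1}=\mathrm P_\Theta\big(\theta_t-\frac{B_\Theta}{B_\nabla\sqrt n}\nabla l(\theta_t;z_t)\big)$.

*Return:* the averages $\bar\theta,\ s^+,\ \nu,\ \bar l$ of $\theta_t,\ w_t,\ \nu_t,\ l(\theta_t;z_t)$, respectively, over $t\le n$.

**Algorithm 2: Gap-adaptive GRPO**

*Input:* a cap $W\le 1$ and confidence parameters $1\le\kappa\le\kappa'$.

*Initialize:* $\rho=1+R^2/\kappa'$ and $s^{(0)}=(W,\dots,W)$.

For $k=0,1,2,\dots$:

1. Set $\mu_k=2^{-k}W^3/(K+\rho)$ and $n_k=\big\lceil1600\,\kappa S(s^{(k)})+\kappa'\rho^{1/3}\mu_k^{-2/3}\big\rceil$.
2. Run Algorithm 1 on $(W,s^{(k)},\mu_k,n_k)$. Call its policy $\bar\theta^{(k)}$, and set $s^{(k+1)}=s^+$.

An iteration uses two oracle calls, one projection and $O(d+K)$ further operations. For a budget of $T$ calls and a failure probability $\delta$, we take
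$$\kappa=\kappa'=\log(80K^2/\delta),\qquad W=\min\big\{1,\ 1000K^2\sqrt{(R^2+\kappa)/T}\big\}.\tag{2}$$
We stop before the first epoch that would exceed the budget and return the latest policy $\hat\theta$. If no epoch fits, we return $\mathrm P_\Theta(0)$.

**What do the slacks do?** An epoch approximately solves
$$\min_{\theta\in\Theta,\ w\in(0,W]^K}\ \max_g\big\{L_g(\theta)+s_g/4+w_g\big\}+\mu S(w).$$
The margin $s_g/4$ absorbs the error from sampling group $g$ only about $s_g^{-2}$ times. The variable $w_g$ is the slack passed to the next epoch, and $\mu S(w)$ charges for the samples that epoch will need. The policy is therefore pushed toward points that are cheap to check. Only a quarter of the old slack is imposed, so the effect of a poor earlier choice decays geometrically.

Our main result is the following.

**Proposition 2.** Let $\delta\in(0,1/2]$, and run Algorithm 2 with budget $T$ and parameters (2). For every $\epsilon>0$ such that
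$$T\ \ge\ C\,\frac{R^2+\bar K_\epsilon\log(K/\delta)}{\epsilon^2},\tag{3}$$
we have $\mathcal L(\hat\theta)-L^*\le\epsilon$ with probability at least $1-\delta$. If $\delta=K^{-2}$, condition (3) also gives $\mathbb E\mathcal L(\hat\theta)-L^*\le\epsilon$.

The proof is in Appendix C. The algorithm is given neither $\epsilon$ nor any information about gaps. Since $\bar K_\epsilon\le\frac43K$, its expected error with $\delta=K^{-2}$ is always $O(\sqrt{(R^2+K\log K)/T})$, as in [6, 7]. Under Proposition 1(b), it satisfies
$$\mathbb E\mathcal L(\hat\theta)-L^*\le C\sqrt{\frac{R^2+k_0\log K}{T}}\qquad\text{whenever}\quad T\ge \frac{CK\log^2K}{\lambda^2}.\tag{4}$$
For constant $R$ and $k_0$, this improves the bound of [6, 7] by a factor of order $\sqrt K$. It improves that of [1] by a factor of order at least $K$.

### 4.1 Certified Group Robust Preference Optimization

Call a pair $(\hat\theta,\hat\nu)$ *$\epsilon$-certified* if $\mathcal L(\hat\theta)\le\hat\nu\le L^*+\epsilon$. Such a pair gives a near-optimal policy and a numerical guarantee for every group.

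For an epoch and a confidence parameter $\kappa$, define the observable quantities
$$\xi=(R+\sqrt\kappa)/\sqrt n,\qquad U=\nu-\bar l+\xi.\tag{5}$$
Given $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, set
$$\eta=\epsilon/132,\quad W=\min\{1,K\eta\},\quad\kappa=\log(28K^3),\quad\kappa'=\kappa+\log(1/\delta).$$
An *attempt* has two steps.

1. Run Algorithm 2 until an epoch has $U\le\epsilon$. Let $s$ be the slacks it returns.
2. Run Algorithm 1 with these slacks, $\mu=0$ and $n=\lceil1600\kappa'S(s)+8(R^2+\kappa')/\epsilon^2\rceil$. Accept its output $(\bar\theta,\nu)$ if $U\le\epsilon$, where $U$ is now computed with $\kappa'$.

An attempt is abandoned if it would exceed $2\cdot10^6(R^2+2\kappa'K)/\eta^2$ calls. We repeat independent attempts until one accepts.

**Proposition 3.** The output is $\epsilon$-certified with probability at least $1-\delta$. The expected number of oracle calls is at most
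$$C\,\frac{K_\epsilon\log(1/\delta)+\bar K_\epsilon\log K+R^2}{\epsilon^2}.$$

## 5 Lower Bounds

**Setup.** Fix a log-linear policy class and a loss $f(h_\theta(z))$ with $f$ convex. Scale the loss to lie in $[0,1]$ for both orderings of every response pair. Each group draws a prompt and two responses from a fixed distribution, then picks the winner at random. An *instance* specifies the win probabilities, which may be any numbers in $[p_0,1-p_0]$, where $p_0>0$.

The learner sees entire comparisons, chooses groups adaptively, and stops after an almost surely finite number $\mathcal T$ of draws. Note that $f(0)$ is the loss of the reference policy.

**Proposition 4.** Fix any instance with $L^*\le f(0)-\gamma$ for some $\gamma>0$. Let $\epsilon\le\gamma/4$ and $\delta\le1/32$.

**(a)** Suppose a learner returns an $\epsilon$-certified pair with probability at least $1-\delta$ on every instance. Then on the fixed instance,
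$$\mathbb E\mathcal T\ge\frac{p_0\gamma^2}{128}\cdot\frac{K_\epsilon}{\epsilon^2}\log\frac1\delta.$$

**(b)** Assume also that $\min_\theta L_g(\theta)\le L^*-\gamma$ for every $g$. Suppose a learner returns a policy of error at most $\epsilon$ with probability at least $1-\delta$ on every instance. Then on the fixed instance,
$$\mathbb E\mathcal T\ge\frac{p_0\gamma^4}{2592}\Big(\frac{K_\epsilon}{\epsilon^2}-\frac{1296K}{\gamma^6}\Big)\log\frac1\delta.$$

When $\log(1/\delta)\ge R^2+\log^2K$, Propositions 3 and 4(a) agree up to a factor depending only on $p_0$ and $\gamma$. In this regime, the complexity of certified GRPO on each such instance is $\Theta(K_\epsilon\epsilon^{-2}\log(1/\delta))$. Part (b) shows that when the groups conflict, dropping the certificate changes only the constant and a term independent of $\epsilon$.

The next result returns to general convex losses. It shows that the samplers of [1] cannot achieve (4), whatever update rule they are paired with.

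**Proposition 5.** Suppose a learner makes $T\ge K$ calls, drawing groups independently from a fixed distribution. There is an instance with $d=1$, $R=1/4$, $k_0=2$ and $\lambda=1/4$ on which its expected error is at least $\frac1{64}\sqrt{K/T}$.

Both proofs are in Appendix D.

## 6 Conclusions

We showed that the cost of handling many groups in GRPO is governed by the near-optimal policy that is cheapest to check. A first-order method attains this cost up to logarithmic factors, in addition to the usual $R^2/\epsilon^2$ cost of stochastic convex optimization. It needs no knowledge of the gaps, and its number of oracle calls does not depend on the dimension.

**Limitations.** When $K_\epsilon$ is of order $K$, we only recover the known worst-case rate. At moderate confidence, our upper and lower bounds differ by a factor of up to $O(\log^2K)$ and by the additive term $R^2/\epsilon^2$. That term is necessary in the worst case [6], but we do not claim it is necessary on every instance. The lower bounds concern freshly drawn comparisons. The analysis requires convexity, the constants are not optimized, and we report no experiments.

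## References

[1] S. S. Ramesh, Y. Hu, I. Chaimalas, V. Mehta, P. G. Sessa, H. Bou Ammar, I. Bogunovic. Group robust preference optimization in reward-free RLHF. arXiv:2405.20304.

[2] R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. arXiv:2305.18290.

[3] M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. arXiv:2310.12036.

[4] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. arXiv:1911.08731.

[5] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[6] T. Soma, K. Gatmiry, S. Gupta, S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.

[7] L. Zhang, P. Zhao, Z.-H. Zhuang, T. Yang, Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization. *NeurIPS*, 2023.

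[8] N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

[9] Y. Carmon, D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.

[10] Q. Nguyen, N. A. Mehta, C. Guzmán. Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690.

[11] D. Yu, Y. Cai, W. Jiang, L. Zhang. Efficient algorithms for empirical group distributionally robust optimization and beyond. arXiv:2403.03562.

[12] N. S. Manoj, K. K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252.

[13] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[14] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

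[15] R. Degenne, W. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

[16] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

[17] A. Fiacco, G. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

[18] J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

[19] S. Ito, H. Luo, T. Tsuchiya, Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. *COLT*, 2025.

[20] Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

# Appendix

Appendix A continues the discussion of earlier work. Appendix B proves Proposition 1, Appendix C proves the upper bounds, and Appendix D proves the lower bounds.

## A Additional Related Work

For finite datasets, faster dependence on $\epsilon$ is possible at a cost that grows with the dataset size [9, 11, 12]. Our bounds, like that of [1] at fixed group proportions, do not depend on this size.

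Sums of inverse squared gaps are classical in best-arm identification [13, 14]. Degenne and Koolen [15] show that when several answers are correct, the asymptotic complexity is set by the easiest one. Definition (1) follows that principle. Convexity lets us prove a lower bound at fixed $\delta$ with a continuum of answers.

Several of our tools are borrowed. The weight update is a sampled form of Prod with multiple learning rates [16]. Decreasing $\mu$ geometrically is barrier path following [17]. Minimizing over $w$ without the cap produces a Tsallis regularizer with exponent $2/3$; exponent $1/2$ gives gap-dependent regret in bandits [18] and matrix games [19]. Finding an answer at low confidence and then verifying it follows Karnin [20].

## B Theoretical Insights

**Proof of Proposition 1.** The minimum in (1) is attained, since $\Theta$ is compact and the sum diverges when a slack tends to zero.

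(a) At any feasible $\theta$, the worst group has slack at most $\epsilon$, so $K_\epsilon\ge1$. At a minimizer $\theta^*$ of $\mathcal L$, all slacks are at least $\epsilon$, so $K_\epsilon\le K$. Increasing $\epsilon$ increases every slack, so $H$ is nonincreasing.

For $t\in(0,1]$, convexity gives
$$L^*+t\epsilon-L_g(t\theta+(1-t)\theta^*)\ge t\,(L^*+\epsilon-L_g(\theta)).$$
Hence $K_{t\epsilon}\le K_\epsilon$. Thus $H(\epsilon)\le H(t\epsilon)\le t^{-2}H(\epsilon)$, which implies continuity.

The $j$-th term of $\bar K_\epsilon$ is at most $\min\{K_\epsilon,4^{-j}K\}$, so $\bar K_\epsilon\le\frac43K$. At most $1+\log_4(K/K_\epsilon)$ indices satisfy $4^j\le K/K_\epsilon$, and the remaining terms sum to at most $\frac43K_\epsilon$. This gives the other upper bound.

(b) Evaluating (1) at $\theta^*$ gives $H(\epsilon)\le k_0/\epsilon^2+K/(\epsilon+\lambda)^2$, which proves the first claim. For $\epsilon\le\lambda$, summing over the scales $2^j\epsilon$ gives
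$$\bar K_\epsilon\le\tfrac43k_0+K\tfrac{\epsilon^2}{\lambda^2}\big(\tfrac73+\log_2\tfrac\lambda\epsilon\big)\le\tfrac43k_0+3K\tfrac{\epsilon^2}{\lambda^2}\log\tfrac{e\lambda}\epsilon.$$
The version with $\log(eK)$ follows from $\log(\lambda^2/\epsilon^2)\le\log K+\lambda^2/(K\epsilon^2)$ and $k_0\ge1$. For $\epsilon>\lambda$, it follows from $\bar K_\epsilon\le\frac43K$.

(c) Let $Q_g=\{(\nu,\theta)\in\mathbb R\times\Theta:L_g(\theta)\le\nu\}$, and let $(L^*,\theta^*)$ be the lexicographically smallest point of $\bigcap_gQ_g$. Call $g$ *essential* if deleting $Q_g$ changes this point.

The set $Q_0$ of lexicographically smaller points is convex and misses $\bigcap_gQ_g$. By Helly's theorem in $\mathbb R^{d+1}$, it already misses the intersection of at most $d+1$ of the $Q_g$. Every essential group is among these, so at most $d+1$ groups are essential.

Let $(\nu^{-g},\theta^{-g})$ be the smallest point after deleting $Q_g$. It does not depend on $\zeta_g$, so $Y_g=\nu^{-g}-F_g(\theta^{-g})-\zeta_g$ has density at most $\omega$. If $g$ is not essential, then $L^*-L_g(\theta^*)=Y_g\ge0$. Evaluating (1) at $\theta^*$ gives
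$$\mathbb EK_\epsilon\le d+1+K\omega\int_0^\infty\frac{\epsilon^2}{(\epsilon+y)^2}\,dy=d+1+\omega K\epsilon.$$
Summing over scales completes the proof. ∎

## C Convergence Proofs

### C.1 One Epoch

Throughout this subsection, the inputs of Algorithm 1 are fixed and satisfy $n\ge1600\kappa S(s)$ for some $\kappa\ge1$. Let $\xi$ and $U$ be as in (5), and let $\bar\alpha=\frac1n\sum_t\alpha_t$.

**Lemma 1.** Let $\tau\ge1$. With probability at least $1-2Ke^{-\tau\kappa}$,
$$L_g(\bar\theta)+s_g^+\le\nu+(\tau-1)s_g/8\quad\text{for all }g.\tag{6}$$
For each fixed $v\in\Theta$, with probability at least $1-e^{-\tau\kappa}$,
$$\bar l\le\langle\bar\alpha,L(v)\rangle+\tau\xi.\tag{7}$$

*Proof.* Put $b_g=s_g/100$. Since $0\le c_{t,g}\le5/4$, we have $|r_t|\le9/4$. In particular, all weights stay positive.

Given the history before iteration $t$, the mean of $\nu_t$ is $\langle\alpha_t,L(\theta_t)+c_t\rangle$. The expected increment of $\sum_gu_{t,g}$ is therefore
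$$\sum_gq_gb_gu_{t,g}\Big(L_g(\theta_t)+c_{t,g}-\langle\alpha_t,L(\theta_t)+c_t\rangle\Big).$$
This is zero, because $q_gb_gu_{t,g}$ is proportional to $\alpha_{t,g}$. Thus $\mathbb E\sum_gu_{n+1,g}=K$. By Markov's inequality, all $u_{n+1,g}\le e^{\tau\kappa}$ except with probability $Ke^{-\tau\kappa}$.

Fix $g$ and let $X_t=\mathbf 1[j_t=g]\,b_gr_t$. Condition on the history and on $(i_t,z_t)$. The conditional mean of $X_t$ is
$$M_t=q_gb_g\big(L_g(\theta_t)+c_{t,g}-\nu_t\big),$$
and its conditional second moment is at most $\frac{81}{16}q_gb_g^2$. For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. So the conditional mean of $(1+X_t)^{-1}$ is at most $\exp(-M_t+11q_gb_g^2)$. Since $u_{n+1,g}=\prod_t(1+X_t)$, iterated conditioning gives
$$\mathbb E\Big[u_{n+1,g}^{-1}\exp\Big(\sum_tM_t-11nq_gb_g^2\Big)\Big]\le1.$$
Apply Markov's inequality, take a union bound over $g$, and use the bound on $u_{n+1,g}$. With probability at least $1-2Ke^{-\tau\kappa}$,
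$$\sum_tM_t\le11nq_gb_g^2+2\tau\kappa\quad\text{for all }g.$$
Divide by $nq_gb_g\ge16\kappa/s_g$ and use convexity of $L_g$:
$$L_g(\bar\theta)+s_g/4+s_g^+-\nu\le0.11\,s_g+\tau s_g/8.$$
This implies (6).

For (7), write $\eta_\theta=B_\Theta/(B_\nabla\sqrt n)$. Convexity and nonexpansiveness of the projection give
$$l(\theta_t;z_t)-l(v;z_t)\le\frac{\|\theta_t-v\|^2-\|\theta_{t+1}-v\|^2}{2\eta_\theta}+\frac{\eta_\theta B_\nabla^2}2.$$
Since $\|\theta_1-v\|\le\|v\|\le B_\Theta$, the right sides sum to at most $R\sqrt n$. The variables $l(v;z_t)\in[0,1]$ have conditional means $\langle\alpha_t,L(v)\rangle$. By the Azuma–Hoeffding inequality, their average exceeds $\langle\bar\alpha,L(v)\rangle+\sqrt{\tau\kappa/(2n)}$ with probability at most $e^{-\tau\kappa}$. ∎

We measure the cost of imposing slacks $s$ by
$$\mathcal E(s)=\min_{\theta\in\Theta}\max_g\{L_g(\theta)+s_g\}-L^*.$$
Fix an accuracy $\sigma>0$. Call the epoch *good* if, with $\tau=1$, inequality (6) holds and (7) holds at three points chosen in advance:

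- a minimizer of $\mathcal L$;
- a minimizer in the definition of $\mathcal E(s)$;
- a minimizer $\theta_\sigma$ in the definition of $H(\sigma)$.

By Lemma 1, the epoch is good with probability at least $1-4Ke^{-\kappa}$. Define
$$m=\frac1n\sum_t\langle\alpha_t,w_t\rangle,\qquad\text{and, if }\mu>0,\qquad P=\frac\mu n\sum_tS(w_t).$$

**Lemma 2.** In a good epoch,
$$\mathcal L(\bar\theta)\le\nu\le L^*+U,\qquad U\le\tfrac13\mathcal E(s)+\tfrac43(m+\xi).\tag{8}$$
If $\mu>0$, then also $\mathcal E(s^+)\le\nu-L^*$, $\ \mu S(s^+)\le P$, $\ m\le2P$, and
$$\nu-L^*+P\le\tfrac14\mathcal E(s)+\sigma+2\mu H(\sigma)+\mu K/W^2+\xi.\tag{9}$$

*Proof.* Let $a=\langle\bar\alpha,s\rangle$ and $\Delta_g=L^*+\sigma-L_g(\theta_\sigma)$. By construction, $\nu=\bar l+a/4+m$. The three instances of (7) give
$$\bar l\le L^*+\xi,\tag{10}$$
$$\bar l\le L^*+\mathcal E(s)-a+\xi,\tag{11}$$
$$\bar l\le L^*+\sigma-\langle\bar\alpha,\Delta\rangle+\xi.\tag{12}$$

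Inequality (6) gives $\mathcal L(\bar\theta)\le\nu$ and $\mathcal E(s^+)\le\nu-L^*$. Inequality (10) gives $\nu\le L^*+U$. Combining $\nu\ge L^*$ with (11) gives $\frac34a\le\mathcal E(s)+m+\xi$. Since $U=a/4+m+\xi$, this proves (8).

Now let $\mu>0$. Convexity of $S$ gives $\mu S(s^+)\le P$. Since $\alpha_{t,g}w_{t,g}^3\le2\mu$, we have $m\le2P$.

The vector $w_t$ minimizes $\langle\alpha_t,w\rangle+\mu S(w)$ over $(0,W]^K$. Compare it with the vector whose entries are $\min\{W,\frac34\Delta_g\}$, and average over $t$:
$$m+P\le\tfrac34\langle\bar\alpha,\Delta\rangle+\tfrac{16}9\mu H(\sigma)+\mu K/W^2.$$
Add one quarter of (11) and three quarters of (12). The terms $\langle\bar\alpha,\Delta\rangle$ cancel, and $\nu=\bar l+a/4+m$ yields (9). ∎

### C.2 The Sequence of Epochs

Consider Algorithm 2 run indefinitely, and define
$$\Psi(\mu)=\min_{\sigma>0}\Big\{\sigma+\mu H(\sigma)+\frac{\mu\rho}{\sigma^2}\Big\}+\frac{\mu K}{W^2},\qquad\Psi_k=\Psi(\mu_k).$$
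The minimum is attained, since the expression is continuous and diverges at both ends. To define goodness of epoch $k$, we use a minimizing $\sigma$ for $\mu_k$. Conditionally on the past, each epoch is good with probability at least $1-4Ke^{-\kappa}$. Superscripts $(k)$ mark the quantities of epoch $k$.

The function $\Psi(\mu)$ is nondecreasing and $\Psi(\mu)/\mu$ is nonincreasing. Hence $\Psi_k/2\le\Psi_{k+1}\le\Psi_k$. The choice of $n_k$ gives $(\xi^{(k)})^2\le2\kappa'\rho/n_k\le2(\rho\mu_k)^{2/3}$. Since $\min_\sigma(\sigma+A/\sigma^2)=3(A/4)^{1/3}$, it follows that
$$\xi^{(k)}\le\sqrt2\,(\rho\mu_k)^{1/3}\le\Psi_k.\tag{13}$$

**Lemma 3.** If epochs $0,\dots,k$ are good, then
$$\mathcal L(\bar\theta^{(k)})-L^*\le6\Psi_k,\qquad S(s^{(k+1)})\le6\Psi_k/\mu_k,\qquad U^{(k)}\le22\Psi_k.$$

*Proof.* We show by induction that $\mathcal E(s^{(k)})\le12\Psi_k$. Initially $\mathcal E(s^{(0)})=W$, while
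$$\Psi_0\ge W\Big(\frac\rho{K+\rho}\Big)^{1/3}+W\frac K{K+\rho}\ge W.$$
Given the claim for $k$, inequalities (9) and (13) give
$$\nu^{(k)}-L^*+P^{(k)}\le3\Psi_k+2\Psi_k+\Psi_k=6\Psi_k.$$
Both $\nu^{(k)}-L^*$ and $P^{(k)}$ are nonnegative, so each is at most $6\Psi_k$. Lemma 2 then gives $\mathcal E(s^{(k+1)})\le6\Psi_k\le12\Psi_{k+1}$, which completes the induction. It also gives the first two assertions. Finally, (8) gives $U^{(k)}\le4\Psi_k+\frac43(12+1)\Psi_k\le22\Psi_k$. ∎

**Lemma 4.** Let $\eta\in(0,1]$ satisfy $W\ge\min\{1,K\eta\}$. Put
$$\mu_*=\frac{\eta^3}{K_\eta+\rho},\qquad \mathcal N(\eta)=\frac{R^2+\max\{\kappa\bar K_\eta,\ \kappa'K_\eta\}}{\eta^2},$$
and let $k_*$ be the first index with $\mu_{k_*}\le\mu_*$.

**(a)** We have $k_*\le1+3\log_2(W/\eta)$, and $\Psi_k\le6\eta$ for all $k\ge k_*$.

**(b)** For $k\le k_*$, we have $\Psi_k/\mu_k\le24(K_\eta+\rho)/\eta^2$.

**(c)** If $k\le k_*$ and all epochs before $k$ are good, then epochs $0,\dots,k$ use at most $10^6\mathcal N(\eta)$ calls.

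*Proof.* For $\sigma\le1$, all slacks in the definition of $H(\sigma)$ are at most $2$, so $H(\sigma)\ge K/4$. Also $H(\eta)\ge\eta^{-2}$. Treating the cases $W=1$ and $W\ge K\eta$ separately, we obtain
$$K/W^2\le4K_\eta/\eta^2.\tag{14}$$
Together with $W\ge\eta$, this gives $\mu_0\ge\mu_*/4$, and hence $\mu_{k_*}\ge\mu_*/4$.

Let $\eta_k=(\mu_k(K_\eta+\rho))^{1/3}$, so that $\eta_k\le2^{-k/3}W$. The index $k_*$ is the first with $\eta_k\le\eta$, which gives the bound on $k_*$. Taking $\sigma=\eta$ and using (14) gives $\Psi(\mu_*)\le6\eta$. This proves (a). Part (b) follows from $\Psi_k/\mu_k\le\Psi_{k_*}/\mu_{k_*}\le24\eta/\mu_*$.

For (c), taking $\sigma=\eta_j$ gives
$$\frac{\Psi_j}{\mu_j}\le\frac{2(K_\eta+\rho)}{\eta_j^2}+H(\eta_j)+\frac K{W^2}.$$
We sum each term over $j<k_*$.

- The $\eta_j$ are geometric with ratio $2^{-1/3}$ and exceed $\eta$, so $\sum_{j<k_*}\eta_j^{-2}\le3/\eta^2$.
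- Each interval $(2^i\eta,2^{i+1}\eta]$ contains at most three of the $\eta_j$, so $\sum_{j<k_*}H(\eta_j)\le3\bar K_\eta/\eta^2$.
- If $W=1$, then $K/W^2\le4H(\eta_j)$, and the last terms sum to at most $12\bar K_\eta/\eta^2$. If $W\ge K\eta$, then (a) gives $k_*\le3W/\eta$, and they sum to at most $3/\eta^2$.

By Lemma 3, and by (14) for the initial term,
$$\sum_{j\le k}S(s^{(j)})\le\frac{4K_\eta+6\,[\,6(K_\eta+\rho)+15\bar K_\eta\,]}{\eta^2}\le\frac{130\bar K_\eta+36\rho}{\eta^2}.$$
Since $\eta_{k_*}\ge4^{-1/3}\eta$, we also have
$$\sum_{j\le k_*}\rho^{1/3}\mu_j^{-2/3}\le\sum_{j\le k_*}\frac{K_\eta+\rho}{\eta_j^2}\le\frac{7(K_\eta+\rho)}{\eta^2}.$$
Each of $\kappa\bar K_\eta$, $\kappa\rho$, $\kappa'K_\eta$ and $\kappa'\rho$ is at most $\eta^2\mathcal N(\eta)$. Rounding $n_j$ up adds at most $1\le\kappa S(s^{(j)})$. The number of calls is therefore
$$2\sum_{j\le k}n_j\le2(1601\cdot166+14)\,\mathcal N(\eta)\le10^6\mathcal N(\eta).\qquad∎$$

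### C.3 Proof of Proposition 2

Here $\kappa=\kappa'$, so $\mathcal N(\eta)=(R^2+\kappa\bar K_\eta)/\eta^2$. By Proposition 1(a), this function is continuous and decreases strictly from $\infty$ to $0$. Let $\eta$ solve $10^6\mathcal N(\eta)=T$.

Since $\bar K_\epsilon$ is nondecreasing, $\mathcal N(\epsilon/42)\le42^2\mathcal N(\epsilon)$. For $C$ large enough, (3) therefore implies $\eta\le\epsilon/42$. It suffices to bound the error by $42\eta$. The error never exceeds $1$, so assume $\eta\le1$.

Put $\underline\eta=1000\sqrt{(R^2+\kappa)/T}$. From $1\le\bar K_\eta\le\frac43K$ we get $\underline\eta\le\eta\le K\underline\eta$. Hence
$$\min\{1,K\eta\}\le W\le K^2\eta,$$
and Lemma 4 applies. In particular, epoch $0$ always fits in the budget.

Next,
$$n_k\ge\kappa\rho\,2^{2k/3}/W^2\ge2^{2k/3}\,T/(10^6K^4).$$
Any epoch that fits thus has $k\le30+6\log_2K<20K$. Lemma 4(a) gives $k_*<20K$ as well.

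**High probability.** The first $20K$ epochs of the indefinite run are all good with probability at least $1-80K^2e^{-\kappa}=1-\delta$. On this event, Lemma 4(c) shows that the last completed epoch has index $k\ge k_*$. By Lemmas 3 and 4(a), its error is at most $36\eta$.

**Expectation.** Every epoch satisfies $s_g\le W$ and $\nu\le\bar l+\frac54W$. By (13), it also satisfies $\xi\le\sqrt2\,W$. Apply Lemma 1 with $\tau\ge1$ and $v$ a minimizer of $\mathcal L$. Whatever happened earlier, the error of the epoch is at most
$$\sqrt2\,\tau W+\tfrac54W+\tfrac18\tau W\le3\tau W,$$
except with probability $4Ke^{-\tau\kappa}$. A union bound over $20K$ epochs gives
$$\Pr\big(\mathcal L(\hat\theta)-L^*>3\tau W\big)\le\delta e^{-(\tau-1)\kappa}.$$
Integrating this tail and using the high-probability bound,
$$\mathbb E\mathcal L(\hat\theta)-L^*\le36\eta+3W\delta+3W\delta/\kappa.$$
For $\delta=K^{-2}$ we have $W\delta\le\eta$, so the right side is at most $42\eta$. ∎

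### C.4 Proof of Proposition 3

Consider one attempt. Lemma 4 applies and gives $k_*+1\le2+3\log_2K\le3K$. The verification epoch satisfies the hypothesis of Section C.1 with parameter $\kappa'$; any fixed $\sigma$ may be used to define its goodness.

Let $\mathcal G$ be the event that every executed epoch of index at most $k_*$ is good, and that the verification epoch is good if executed. Then
$$\Pr(\mathcal G^c)\le12K^2e^{-\kappa}+4Ke^{-\kappa'}\le\frac1{2K}.$$

**On $\mathcal G$ the attempt accepts.** Ignore the abandonment rule for the moment. If epoch $k_*$ is reached, Lemmas 3 and 4(a) give $U^{(k_*)}\le132\eta=\epsilon$. So the first step ends at some $k\le k_*$, after at most $10^6\mathcal N(\eta)$ calls. By Lemmas 2, 3 and 4(b), the returned slacks satisfy
$$\mathcal E(s)\le U^{(k)}\le\epsilon,\qquad S(s)\le144(K_\eta+\rho)/\eta^2.$$
Verification thus uses at most $(2\cdot1600\cdot288+18)\mathcal N(\eta)\le10^6\mathcal N(\eta)$ calls. It has $m=0$ and $\xi\le\epsilon/2$, so (8) gives $U\le\epsilon$. The total of at most $2\cdot10^6\mathcal N(\eta)$ calls is within the abandonment limit, so the attempt accepts.

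**Correctness.** If the verification epoch is good, then (8) shows that any accepted pair is $\epsilon$-certified, regardless of earlier epochs. An attempt therefore accepts an incorrect pair with probability at most $4Ke^{-\kappa'}\le\delta/2$. It accepts with probability at least $1/2$. Attempts are independent and identically distributed, so the first accepted pair is incorrect with probability at most $\delta$.

**Cost.** The expected cost of one attempt is at most
$$2\cdot10^6\Big(\mathcal N(\eta)+\frac1{2K}\cdot\frac{R^2+2\kappa'K}{\eta^2}\Big)\le4\cdot10^6\mathcal N(\eta).$$
By Wald's identity, the expected total is at most twice this. The claim follows from $\eta=\epsilon/132$, $K_\eta\le K_\epsilon$ and $\bar K_\eta\le\bar K_\epsilon$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 4

We use the change-of-measure inequality of [14, Lemma 1]. Suppose two instances differ only in group $g$, whose distributions $\mathcal D_g$ and $\mathcal D_g'$ are mutually absolutely continuous. Let $\mathcal T_g$ count the draws from $g$ made by a learner that stops almost surely. Then for any event $A$ determined by its output,
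$$\mathbb E[\mathcal T_g]\,\mathrm{KL}(\mathcal D_g\|\mathcal D_g')\ge\mathrm{kl}(\Pr A,{\Pr}'A)\ge\Pr(A)\log\frac1{{\Pr}'(A)}-\log2,\tag{15}$$
where $\mathrm{kl}$ is binary relative entropy.

**Averaging the output.** Let $\mathcal S$ be the event that the output is correct for the fixed instance. Define
$$\tilde\theta=\mathbb E[\hat\theta\mid\mathcal S]\in\Theta,\qquad\Gamma_g=L^*+2\epsilon-L_g(\tilde\theta).$$
On $\mathcal S$, the variable $L^*+2\epsilon-L_g(\hat\theta)$ is at least $\epsilon$. By Jensen's inequality, its conditional mean is at most $\Gamma_g$. Hence $\Gamma_g\ge\epsilon$, and
$$\sum_g\Gamma_g^{-2}\ge H(2\epsilon)\ge K_\epsilon/(4\epsilon^2).\tag{16}$$
By Markov's inequality, the event
$$A_g=\mathcal S\cap\{L_g(\hat\theta)\ge L^*+2\epsilon-2\Gamma_g\}$$
has probability at least $(1-\delta)/2$. It is defined through the losses of the fixed instance, so it depends only on the output.

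**Flipping labels.** For $t\in(0,1/2]$, let $\mathcal D_g^t$ be $\mathcal D_g$ with the winner and loser swapped with probability $t$. A win probability $p$ becomes $p+t(1-2p)$, which stays in $[p_0,1-p_0]$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathcal D_g\|\mathcal D_g^t)\le\frac{t^2}{p_0(1-p_0)}\le\frac{2t^2}{p_0}.$$
Swapping negates $h_\theta$, and $f(h)+f(-h)\ge2f(0)$. In particular, $\gamma\le f(0)\le1$. The new group loss satisfies
$$L_g(\theta)+2t\,(f(0)-L_g(\theta))\le L_g^t(\theta)\le L_g(\theta)+t.\tag{17}$$
On $\mathcal S$ we have $f(0)-L_g(\hat\theta)\ge\gamma/2$. Hence on $A_g$,
$$L_g^t(\hat\theta)\ge L^*+2\epsilon-2\Gamma_g+t\gamma.\tag{18}$$

Suppose every output in $A_g$ is incorrect for the flipped instance. Then ${\Pr}'(A_g)\le\delta$. Since $\delta\le1/32$, the right side of (15) is at least $\frac14\log(1/\delta)$, so
$$\mathbb E\mathcal T_g\ge\frac{p_0}{8t^2}\log\frac1\delta.\tag{19}$$

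**Part (a).** Take $t=\min\{1/2,\ 2\Gamma_g/\gamma\}$. On $A_g$ we have $L_g^t(\hat\theta)\ge L^*+2\epsilon$. This follows from (17) if $t=1/2$, and from (18) otherwise. But $\hat\nu\le L^*+\epsilon$ on $A_g$, so the certificate is false for the flipped instance. Summing (19) over $g$ and using (16) proves (a).

**Part (b).** Consider a group with $\Gamma_g\le\gamma^3/18$, and take $t=9\Gamma_g/\gamma^2\le\gamma/2$. On $A_g$, inequality (18) and $\Gamma_g\ge\epsilon$ give
$$L_g^t(\hat\theta)\ge L^*+2\epsilon+7\epsilon/\gamma.$$
Let $v_g$ minimize $L_g$, and put $\theta'=(1-4\epsilon/\gamma)\hat\theta+(4\epsilon/\gamma)v_g\in\Theta$. By (17),
$$L_g^t(v_g)\le L^*-\gamma/2\le L_g^t(\hat\theta)-\gamma/2.$$
Convexity then gives $L_g^t(\theta')\le L_g^t(\hat\theta)-2\epsilon$. Every other group has loss at $\theta'$ at most
$$L^*+\epsilon+4\epsilon/\gamma\le L_g^t(\hat\theta)-2\epsilon.$$
So $\hat\theta$ has error at least $2\epsilon$ on the flipped instance, and (19) gives
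$$\mathbb E\mathcal T_g\ge\frac{p_0\gamma^4}{648\,\Gamma_g^2}\log\frac1\delta.$$
The groups with $\Gamma_g>\gamma^3/18$ contribute at most $324K/\gamma^6$ to the sum in (16). Summing over the other groups proves (b). ∎

### D.2 Proof of Proposition 5

Let $j$ be a group drawn with probability at most $1/K$, and let $i$ be any other group. Take $\Theta=[-1,1]$. Group $i$ has loss $\frac12+\frac\theta4$. Group $j$ has loss $\frac12+\frac{\zeta-\theta}4$, where $\zeta\in\{-1,1\}$ is random. All other groups have loss zero.

Consider the two instances with $\mathbb E\zeta=\pm\tau$, where $\tau=\frac14\sqrt{K/T}$. Their optimal values are $\frac12\pm\frac\tau8$, so both satisfy the hypothesis of Proposition 1(b) with $k_0=2$ and $\lambda=1/4$. The errors of $\theta$ on the two instances are $|\theta\mp\tau/2|/4$, and these sum to at least $\tau/4$.

The relative entropy between the two laws of the observations is at most $\frac TK\cdot\frac{4\tau^2}{1-\tau^2}\le\frac5{16}$. By Pinsker's inequality, their total variation distance is less than $1/2$. The two expected errors therefore sum to at least $\tau/8$. One of them is at least $\tau/16=\frac1{64}\sqrt{K/T}$. ∎
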